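# OPTIMAL ACCURACY FOR SYSTEMS OF ACCRETIVE EQUATIONS WITH NOISY DATA IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*For every infinite-dimensional Banach space we determine, within a factor of 8, the smallest residual that a bounded number of noisy queries can guarantee for a system of equations $x-T_i(x)=0$ with nonexpansive $T_i$. It is governed by the Kolmogorov widths of intersections of two balls. We prove that this residual tends to zero with the noise only in superreflexive spaces. Its best Hölder exponent over all equivalent norms is the reciprocal of the martingale cotype index.*

## 1. INTRODUCTION, PRELIMINARIES, AND NOTATIONS

Finding a common fixed point of nonexpansive mappings $T_1,\dots,T_N$ of a real Banach space $X$ amounts to solving the system of $m$-accretive equations
$$A_i(x):=x-T_i(x)=0,\qquad i=1,\dots,N. \tag{1.1}$$

Anh, Buong and Hieu [1] regularize such systems, with exact or noisy operators, by passing to the single equation $\sum_iA_i(x)=0$. This passage rests on inverse uniform accretivity, which $I-T_i$ has when $X$ is uniformly convex. Their bound on the individual residuals involves the inverse of the modulus of convexity. We ask whether this dependence on convexity belongs to the method or to the problem.

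For one equation much is known. With exact data, $n$ evaluations give a residual $O(1/n)$ in every normed space [2], and this is optimal [3]; see [4] for methods using derivatives. Deterministic errors are treated in [5], and stochastic errors, for example, in [6]. For noisy systems in Banach spaces, the results known to us are sufficient conditions for the convergence of particular methods, as in [1].

In this paper we give matching upper and lower bounds for every norm. At noise level $h$, one equation can always be solved with residual $O(h)$. For two equations no method guarantees less than $h^{1/q(X)}/17$, where $q(X)\in[2,\infty]$ is the martingale cotype index. Uniform convexity turns out to be unnecessary, but superreflexivity is necessary.

Throughout, $X$ is infinite-dimensional, $B$ is its closed unit ball, and $0<h\le 1/2$.

**Definition 1.** A *problem with noise level $h$* consists of nonexpansive mappings $T_i,\tilde T_i:X\to X$ such that (1.1) has a solution $x^*\in B$ and the operators $\tilde A_i=I-\tilde T_i$ satisfy
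$$\|\tilde A_i(x)-A_i(x)\|\le h\qquad (x\in X,\ i=1,\dots,N).$$
A *query* at a point $x$ asks for one of the following, for all $i$:

1) the values $\tilde A_i(x)$;
2) the resolvents $(I+\tau\tilde A_i)^{-1}x$, for a chosen $\tau>0$;
3) the Fréchet derivatives $\tilde A_i'(x)$, where they exist.

A *method* makes at most $n$ queries and returns a point $\hat x$. The number $n$ may depend on $X,N,h$, but not on the problem. Each query, and the output, is an arbitrary function of the previous answers. We put
$$\mathcal E_N(X,h)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \max_i\|A_i(\hat x)\|.$$

The three kinds of queries cover the explicit, implicit and Newton-type methods of [1] with a priori stopping rules. No source condition is assumed.

**Definition 2.** Consider the lenses and the Kolmogorov widths
$$L(v,r)=\{w:\|w+v\|\le r,\ \|w-v\|\le r\},\qquad d_m(S)=\inf_{\dim E\le m}\ \sup_{w\in S}\operatorname{dist}(w,E),$$
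where $E$ runs over subspaces of $X$. For $0\le\epsilon\le2$ we set
$$\lambda_X(\epsilon)=1-\inf_{m\ge0}\ \sup_{\|v\|=\epsilon/2}d_m(L(v,1)),\qquad \omega_X(h)=\sup\{\epsilon\in[0,2]:\lambda_X(\epsilon)\le h\}.$$

Taking only $m=0$ gives the modulus of convexity $\delta_X$. Hence $\delta_X\le\lambda_X\le1$. Positivity of $\lambda_X$ allows the sphere to be flat in a direction $v$, provided the flat points stay near a subspace of bounded dimension. This subspace may depend on $v$.

Two related notions should be mentioned. Sullivan's $k$-uniform rotundity [7] restricts the dimension of flat pieces instead of their position. Asymptotic midpoint uniform convexity [8] is defined through the noncompactness of thin lenses. It implies neither reflexivity nor, by [9], the existence of an equivalent asymptotically uniformly convex norm.

**Definition 3.** The index $q(X)$ is the infimum of all $s$ such that some equivalent norm on $X$ has modulus of convexity at least $c\epsilon^s$, with $c>0$. If there is no such $s$, then $q(X)=\infty$ and $1/q(X)=0$.

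Always $q(X)\ge2$; see [10] for this and other standard facts on moduli, type and cotype. All martingales below have finitely many steps and are defined on finite probability spaces. We shall use two classical theorems.

**Lemma 1.1** (Enflo [11], Pisier [12]). *The space $X$ is superreflexive if and only if $q(X)<\infty$. For $2\le s<\infty$, it has an equivalent norm with modulus of convexity at least $c\epsilon^s$ if and only if there is $C$ such that all $X$-valued martingales satisfy*
$$\sum_{l=1}^n\mathbb E\|f_l-f_{l-1}\|^s\le C\,\mathbb E\|f_n\|^s. \tag{1.2}$$

In particular, $q(Y)=q(X)$ for every closed subspace $Y$ of finite codimension.

**Lemma 1.2** (Maurey and Pisier [13]). *Let $p_X\in[1,2]$ be the supremum of the Rademacher types of $X$, and $r_X\in[2,\infty]$ the infimum of its Rademacher cotypes. Then $\ell^{p_X}$ and $\ell^{r_X}$ are finitely representable in $X$.*

Section 2 shows that $\mathcal E_N(X,h)$ is comparable with $\omega_X(h)$ for $N\ge2$. Section 3, which contains the main work, bounds $\lambda_X$ in terms of $q(X)$.

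## 2. EQUATIONS IN A GIVEN NORM

We first record what regularization of the sum achieves (cf. [1, Section 2]). Put $T=\frac1N\sum_iT_i$ and $\tilde T=\frac1N\sum_i\tilde T_i$. With suitable constant parameters, the explicit method of [1] reads
$$z_0=0,\qquad z_{k+1}=(1+\alpha)^{-1}\tilde T(z_k),\qquad \alpha>0. \tag{2.1}$$

**Lemma 2.1.** *The sequence (2.1) converges to a point $z$, uniformly over all problems. If $\alpha=h$, then $\delta_X(\|A_i(z)\|/2)\le Nh$ for all $i$. Moreover, $\mathcal E_1(X,h)\le2h$.*

*Proof.* The iteration is a contraction. Its fixed point $z$ and the number $r=\|z-x^*\|$ satisfy $(1+\alpha)r\le r+h+\alpha$. Therefore
$$r\le1+h/\alpha,\qquad \|z_k-z\|\le(1+\alpha)^{-k}(2+h/\alpha),\qquad \|z-T(z)\|\le\alpha\|z\|+h\le2\alpha+2h.$$
For $N=1$ we let $\alpha\to0$. For $\alpha=h$ we have $r\le2$. Since $\delta_X(\epsilon)/\epsilon$ is nondecreasing,
$$r-2h\le\frac1N\sum_i\Big\|\frac{z+T_i(z)}2-x^*\Big\|\le r-\frac2N\sum_i\delta_X(\|A_i(z)\|/2).\qquad\square$$

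**Lemma 2.2.** *The following statements hold.*

i) *$\lambda_X(t\epsilon)\le t\lambda_X(\epsilon)$ for $0\le t\le1$. In particular, $\lambda_X(\epsilon)\le\epsilon/2$ and $\omega_X(h)\ge2h$.*

ii) *Let $0<\eta<\lambda_X(\epsilon)$. There is an integer $M$ such that, whenever $v\ne0$ and $0\le r\le2\|v\|/\epsilon$, the lens $L(v,r)$ is covered by $M$ closed balls of radius $r-2\eta\|v\|/\epsilon$. Balls of negative radius are understood to be empty.*

*Proof.* For a finite-dimensional subspace $E$, the quotient map takes the open unit ball of $X$ onto that of $X/E\ne\{0\}$. Hence
$$\sup_{\|u\|\le a}\operatorname{dist}(w+u,E)=\operatorname{dist}(w,E)+a. \tag{2.2}$$
Part i) follows from (2.2) and the inclusion $tL(v,1)+(1-t)B\subset L(tv,1)$.

In part ii) we may assume by homogeneity that $\|v\|=\epsilon/2$ and $r\le1$. Fix $\eta<\eta'<\lambda_X(\epsilon)$. For some $m$ independent of $v$, there is a subspace $E$ with $\dim E\le m$ and $\operatorname{dist}(\cdot,E)\le1-\eta'$ on $L(v,1)$.

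If $w\in L(v,r)$, then $w+(1-r)B\subset L(v,1)$. So (2.2) gives $\operatorname{dist}(w,E)\le r-\eta'$. A point of $E$ nearest to $w$ lies in $2B$. The set $E\cap2B$ has an $(\eta'-\eta)$-net with at most $(1+4/(\eta'-\eta))^m$ points, and we take these as centers. $\square$

**Theorem 2.1.** *For every $N\ge2$,*
$$\tfrac14\,\omega_X(h)\le\mathcal E_N(X,h)\le2\,\omega_X(h).$$
*The upper bound needs only values of the operators. In particular, $\mathcal E_N(X,h)\to0$ as $h\to0$ if and only if $\lambda_X(\epsilon)>0$ for all $\epsilon>0$.*

*Proof.* Write $\omega=\omega_X(h)$.

1\. *Upper bound.* The output $0$ has residual at most $2$, so we may assume $\omega<2$. Take $\omega<\epsilon\le2$ and $h<\eta<\lambda_X(\epsilon)$. Let $M$ be as in Lemma 2.2, and put $r_k=1-k(\eta-h)$. Starting from $F_0=\{0\}$, we construct sets $F_k$ with
$$|F_k|\le M^k,\qquad \operatorname{dist}(x^*,F_k)\le r_k. \tag{2.3}$$

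In round $k$, evaluate the operators in parallel at all points of $F_k$. If some $x\in F_k$ satisfies $\max_i\|\tilde A_i(x)\|\le(1+h)\epsilon$, return it.

Otherwise choose, for each $x\in F_k$, an index $i$ violating this bound, and put $v=\tilde A_i(x)/2$. Then $2\|v\|/\epsilon>1+h\ge r_k+h$. By Lemma 2.2, the set
$$x-v+L(v,r_k+h) \tag{2.4}$$
is covered by $M$ balls of radius $r_k+h-\eta=r_{k+1}$. Let $F_{k+1}$ consist of all the centers so obtained.

If $\|x^*-x\|\le r_k$, then $\|x^*-\tilde T_i(x)\|\le r_k+h$, so $x^*$ belongs to (2.4). This proves (2.3) for $k+1$.

Since (2.3) forces $r_k\ge0$, the procedure stops in a round $k\le1/(\eta-h)$. Its output has residual at most $(1+h)\epsilon+h$. Letting $\epsilon\downarrow\omega$, we get $\mathcal E_N(X,h)\le(1+h)\omega+h\le2\omega$.

2\. *Lower bound.* We use a resisting oracle in the sense of [14]. Let $0<\epsilon<\omega$, so that $\lambda_X(\epsilon)<h$ by Lemma 2.2 i). Given a method with $n$ queries, choose $v$ with
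$$\|v\|=\epsilon/2,\qquad d_{n+2}(L(v,1))>1-h.$$
Put $v_1=v$ and $v_i=-v$ for $i\ge2$. Answer all queries as for the operators $x\mapsto x-v_i$.

Let $E$ be spanned by $v$, the query points and the output $\hat x$. There is $w\in L(v,1)\subset B$ with $\operatorname{dist}(w,E)>1-h$. Define
$$\begin{aligned}T_i(x)&=v_i+(1-\|x-w\|)_+(w-v_i),\\ \tilde T_i(x)&=v_i+(1-h-\|x-w\|)_+(w-v_i).\end{aligned} \tag{2.5}$$
Since $\|w-v_i\|\le1$, this is a problem with noise level $h$ and solution $w$.

In a neighborhood of $E$ we have $\tilde A_i(x)=x-v_i$. For $x\in E$, the point $y=(x+\tau v_i)/(1+\tau)$ lies in $E$, so it is the unique solution of $y+\tau\tilde A_i(y)=x$. Thus all answers were correct for (2.5), and the method returns $\hat x$ on this problem. Finally,
$$\|A_1(\hat x)-A_2(\hat x)\|=\epsilon\min\{1,\|\hat x-w\|\}\ge(1-h)\epsilon\ge\epsilon/2.$$
One of the two residuals is therefore at least $\epsilon/4$. Let $\epsilon\uparrow\omega$. $\square$

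**Example 1.** Let $X=F\oplus_2Y$ with $\dim F<\infty$. Suppose that, for some $\kappa\ge1$,
$$\|w\|^2+\|v\|^2\le\tfrac\kappa2\big(\|w+v\|^2+\|w-v\|^2\big)\qquad(v,w\in Y). \tag{2.6}$$
Using convexity of the squared norm on $F$, we get $\operatorname{dist}(w,F)^2+\|v\|^2\le\kappa$ for all $v\in X$ and $w\in L(v,1)$. Hence
$$\lambda_X(\epsilon)\ge1-\sqrt{\kappa-\epsilon^2/4}. \tag{2.7}$$
For $Y=\ell^2$ we have $\kappa=1$, so $\mathcal E_N(X,h)=O(\sqrt h)$ whatever the norm of $F$.

If $F$ is not strictly convex, regularization of the sum fails here even for exact data. Indeed, take $N=2$ and $\|w\|=\|w\pm v\|=1$, $v\neq0$, in (2.5). Then $0$ solves every regularized sum equation but does not solve (1.1).

**Example 2.** In $X=\mathbb R\oplus_\infty\ell^2$, the lens $L((1,0),1)$ contains the unit ball of $\ell^2$. Hence $\lambda_X\equiv0$ and $\mathcal E_2(X,h)\ge1/2$ for all $h$, although $X$ is isomorphic to a Hilbert space.

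## 3. EQUATIONS IN EQUIVALENT NORMS

A single martingale cannot contradict the positivity of $\lambda_X$, because the subspace in Definition 2 may contain its current value. We shall therefore add many independent martingales with random signs. Concentration then prevents a bounded number of smaller balls from capturing the sum.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For $\mathbf w=(w_1,\dots,w_k)\in X^k$ put $W=\sum_j\xi_jw_j$ and
$$R(\mathbf w)=\mathbb E\|W\|,\qquad \sigma(\mathbf w)=\sup_{\sum c_j^2\le1}\Big\|\sum_jc_jw_j\Big\|=\sup_{\psi\in X^*,\,\|\psi\|\le1}\Big(\sum_j\psi(w_j)^2\Big)^{1/2}.$$

**Lemma 3.1.** *Let $0<\eta<\lambda_X(\epsilon)$. There is $K$ such that for all $k$, $\mathbf w\in X^k$ and $v\in X$, with $\mu=\mathbb E\|W+v\|$,*
$$\|v\|\le\frac\epsilon2\max\Big\{\mu,\frac{\mu-R(\mathbf w)}\eta\Big\}+K\sigma(\mathbf w). \tag{3.1}$$
*The same inequality holds in every space finitely representable in $X$.*

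*Proof.* Write $\sigma=\sigma(\mathbf w)$. For every $y\in X$,
$$\mathbb E\|W-y\|\ge R(\mathbf w),\qquad \operatorname{Var}\|W-y\|\le2\sigma^2. \tag{3.2}$$
The first inequality follows from the symmetry of $W$. The second is a standard consequence of the Efron–Stein inequality [15, Chapter 3]. Indeed, let $G=\|W-y\|$, and let $G_j$ be its value after $\xi_j$ is reversed. That inequality gives $\operatorname{Var}G\le\frac12\mathbb E\sum_j(G-G_j)_+^2$, and $G-G_j\le2|\psi(w_j)|$ for a functional $\psi$ norming $W-y$.

Let $M$ be as in Lemma 2.2, and put $K=(3+2\sqrt M)/\eta$ and $r=\mu+3\sigma$. If $\|v\|\le\epsilon r/2$, then (3.1) is clear.

Otherwise $L(v,r)$ is covered by $M$ balls of radius $r'=r-2\eta\|v\|/\epsilon$. Both $\|W+v\|$ and $\|W-v\|$ have mean $\mu$. By Chebyshev's inequality, $W\in L(v,r)$ with probability at least $1-4/9>1/2$. Hence some center $y$ satisfies $\mathbb P(\|W-y\|\le r')\ge1/(2M)$. Now (3.2) yields
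$$R(\mathbf w)\le\mathbb E\|W-y\|\le r'+2\sqrt M\sigma=\mu-\frac{2\eta}\epsilon\|v\|+(3+2\sqrt M)\sigma,$$
which implies (3.1).

All terms of (3.1) depend continuously on the norm of the span of $v,w_1,\dots,w_k$. This proves the last assertion. $\square$

**Lemma 3.2.** *If $\ell^p$, $1\le p<\infty$, is finitely representable in $X$, then $\lambda_X(\epsilon)\le\delta_{\ell^p}(\epsilon)$ for $0<\epsilon<2$.*

*Proof.* Let $0<\eta<\lambda_X(\epsilon)$ and $\epsilon<\epsilon'<2$. Take $a,b\in\ell^p$ with $\|a\pm b\|\le1$ and $\|b\|=\epsilon'/2$. In the $\ell^p$-sum of $k$ copies of $\ell^p$, let $w_j$ be $k^{-1/p}a$ placed in the $j$th copy, and let $v=k^{-1/p}(b,\dots,b)$. Then
$$\mu\le1,\qquad R(\mathbf w)=\|a\|,\qquad \sigma(\mathbf w)\le k^{-1/\max\{p,2\}}.$$
Letting $k\to\infty$ in (3.1), we obtain $\eta\le1-\|a\|$. Thus $\eta\le\delta_{\ell^p}(\epsilon')$, and the continuity of $\delta_{\ell^p}$ finishes the proof. $\square$

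Lemmas 1.2 and 3.2 bound $\lambda_X$ in terms of $r_X$. This is not enough, since $r_X$ can be finite in a nonreflexive space [16]. For a martingale $f=(f_0,\dots,f_n)$ we put
$$\Delta(f)=\frac1n\sum_{l=1}^n\mathbb E\|f_l-f_{l-1}\|.$$
Let $b_n(Y)$ be the supremum of $\Delta(f)$ over martingales with $n$ steps in the unit ball $B_Y$ of $Y$. The next lemma is a variant of the renorming arguments of [11, 12, 17, 18]. We prove it in the form we need.

**Lemma 3.3.** *Every infinite-dimensional Banach space $Y$ satisfies $b_n(Y)\ge\frac18n^{-1/q(Y)}$ for all $n$.*

*Proof.* Suppose not. Since $q(Y)\geq2$, there is $\rho$ with $4b_n(Y)<\rho<(2n+1)^{-1/q(Y)}$. Then
$$t_0:=\frac{\log(2n+1)}{\log(1/\rho)}<q(Y).$$

A *walk* is a martingale that starts at a point and at each step adds $v$ or $-v$ with equal probabilities, where $v$ depends on the past and may be $0$. Let $\phi_a(x)$ be the supremum of the expected number of steps of norm at least $a$, over walks in $B_Y$ starting at $x$. Put $D(a)=\sup_x\phi_a(x)$, so that $D(a)=0$ for $a>1$. We claim that
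$$D(a)\le2n\,\big(D(a/\rho)+1\big). \tag{3.3}$$

Take a walk $g_0,\dots,g_H$ in $B_Y$ and put $\theta_0=0$. Let $\theta_i$ be the first time $l>\theta_{i-1}$ at which one of the two possible values of $g_l$ is farther than $\rho$ from $g_{\theta_{i-1}}$. Put $\theta_i=\infty$ if there is no such time. The event $\{\theta_i=l\}$ is determined at time $l-1$.

Each increment of the martingale $(g_{\min\{\theta_i,H\}})_{i=0}^n$ therefore has expected norm at least $\frac\rho2\mathbb P(\theta_n<\infty)$. By the choice of $\rho$, this gives $\mathbb P(\theta_n<\infty)\le1/2$. Restarting the walk at $\theta_n,\theta_{2n},\dots$, we get $\mathbb P(\theta_{jn}<\infty)\le2^{-j}$. Hence
$$\sum_{i\ge0}\mathbb P(\theta_i<\infty)\le2n.$$
Given the past at a finite time $\theta_i$, the steps taken at times strictly between $\theta_i$ and $\theta_{i+1}$ form a walk in a ball of radius $\rho$. Their expected contribution to the count is at most $D(a/\rho)$. The step at time $\theta_{i+1}$ contributes at most $1$. This proves (3.3).

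Iterating (3.3), we find $D(a)\le Ca^{-t_0}$ for $0<a\le1$. Each $\phi_a$ is even. Joining two walks by an initial step shows that, if $x\pm v\in B_Y$,
$$\phi_a(x)\ge\tfrac12\big(\phi_a(x+v)+\phi_a(x-v)\big)+\mathbf 1_{\{\|v\|\ge a\}}.$$
Fix $t_0<t<q(Y)$ and define on $B_Y$
$$\Psi(x)=\|x\|+\sum_{i\ge0}2^{-it}\big(\phi_{2^{-i}}(0)-\phi_{2^{-i}}(x)\big).$$
This function is bounded and even, $\Psi(0)=0$, $\Psi(x)\ge\|x\|$, and
$$\tfrac12\big(\Psi(x+v)+\Psi(x-v)\big)\ge\Psi(x)+(\|v\|/2)^t. \tag{3.4}$$

Being bounded and midpoint convex, $\Psi$ is convex, and it is Lipschitz on $\frac34B_Y$. Hence $U=\{\Psi\le1/2\}\subset\frac12B_Y$ is the unit ball of an equivalent norm. If $x\pm v\in U$, then (3.4) and the Lipschitz property give $x+c\|v\|^tU\subset U$ with a fixed $c>0$. So the new norm has modulus of convexity at least $c'\epsilon^t$, which contradicts $t<q(Y)$. $\square$

We now place such martingales in unconditional position. The proof combines Maurey's empirical method with the spreading construction of Brunel and Sucheston [19].

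**Lemma 3.4.** *Suppose that $X$ has type $p>1$. For all $n$ and $k$ there are a space $Z$ finitely representable in $X$ and subspaces $Z_1,\dots,Z_k$ of $Z$ with the following properties.*

i) *$\|\sum_{j\in S}z_j\|\le\|\sum_{j=1}^kz_j\|$ whenever $z_j\in Z_j$ and $S\subset\{1,\dots,k\}$.*

ii) *The unit ball of each $Z_j$ contains a martingale $f^j$ with $n$ steps and $\Delta(f^j)\ge\frac1{40}n^{-1/q(X)}$.*

*Proof.* Put $b=n^{-1/q(X)}$ and $\zeta=b/(180n)$. For an integer $P$, give $\Omega=\{1,\dots,P\}^n$ the uniform measure and the coordinate filtration.

1\. We show that $P$ can be chosen so that every closed subspace $Y$ of finite codimension carries a martingale $g'$ on $\Omega$ with values in $2B_Y$ and $\Delta(g')\ge b/10$.

Lemma 3.3 gives a martingale $g$ in $B_Y$ with $\Delta(g)>b/9$. By conditioning, we may assume that its initial $\sigma$-field is trivial. For an atom $\alpha$ of its $l$th $\sigma$-field put
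$$G(\alpha)=\mathbb E\Big(\sum_{t>l}\|g_t-g_{t-1}\|\ \Big|\ \alpha\Big).$$
If $l<n$, draw successors $\alpha_1,\dots,\alpha_P$ of $\alpha$ independently, according to their conditional probabilities. Let $y_i=g_{l+1}(\alpha_i)-g_l(\alpha)$ and $\bar y=\frac1P\sum_iy_i$.

Symmetrization and type $p$ give $\mathbb E\|\bar y\|\le C_XP^{1/p-1}$. The average of the numbers $\|y_i\|+G(\alpha_i)\in[0,2n]$ has mean $G(\alpha)$ and variance at most $4n^2/P$. So, for $P$ depending only on $X$ and $n$, some outcome satisfies
$$\|\bar y\|\le\zeta,\qquad \frac1P\sum_i\big(\|y_i\|+G(\alpha_i)\big)\ge G(\alpha)-\zeta.$$

Fix such an outcome at every atom. Each word in $\Omega$ now determines a path of atoms. Start at $g_0$ and use the increments $y_i-\bar y$ along this path. This defines a martingale $g'$ with $\|g'_l\|\le1+n\zeta\le2$ and $\Delta(g')\ge\Delta(g)-2\zeta\ge b/10$.

2\. Choose such martingales $g^1,g^2,\dots$ successively. After choosing $g^i$, take a norming functional for each of the finitely many values of its increments. Require all later martingales to lie in the kernels of these functionals. Then
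$$\Delta(g^i-g^{i'})\ge\Delta(g^i)\ge b/10\qquad(i<i'). \tag{3.5}$$
Let $F=\ell^1(\Omega)$, and let $e$ be the $F$-valued martingale whose final value at a word is the corresponding unit vector. Then $g^i=u_i\circ e$ for linear maps $u_i:F\to X$ with $\|u_i\|\le2$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. On finite sequences in $F$ define the seminorm
$$|(a_1,\dots,a_m)|=\lim_{i_1,\mathcal U}\cdots\lim_{i_m,\mathcal U}\|u_{i_1}a_1+\dots+u_{i_m}a_m\|.$$
It does not change when zeros are inserted. Let $Z$ be $F^k$ with the seminorm $|(a_1,-a_1,\dots,a_k,-a_k)|$, modulo its kernel. This space embeds isometrically in an iterated ultrapower of $X$, so it is finitely representable in $X$. Let $Z_j$ be the image of the $j$th factor, and $f^j$ the image of $e/4$ in $Z_j$. Then ii) follows from (3.5).

For i), it suffices to delete one pair $(a_j,-a_j)$. By inserting zeros, replace it with a string of length $H+1$ that has this pair in positions $t,t+1$. The average of these strings over $t=1,\dots,H$ is $(a_j/H,0,\dots,0,-a_j/H)$. Averaging does not increase the seminorm of the whole sequence, and we let $H\to\infty$. $\square$

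**Lemma 3.5.** *Let $0<\eta<\lambda_X(\epsilon)$ and let $m\ge1/\eta$ be an integer. Let $Z,Z_1,\dots,Z_k$ be as in Lemma 3.4. Suppose that $f^1,\dots,f^k$ are martingales with $m$ steps and independent filtrations, that $f^j$ takes values in $Z_j$, and that $f^j_0=0$. Then $\mathbf f_l=(f^1_l,\dots,f^k_l)$ satisfies*
$$\frac1m\sum_{l=1}^m\mathbb ER(\mathbf f_l-\mathbf f_{l-1})\le3\epsilon\,\mathbb ER(\mathbf f_m)+\frac{2K^2}\epsilon\,\mathbb E\max_j\|f^j_m\|, \tag{3.6}$$
*where $K$ is the constant of Lemma 3.1.*

*Proof.* Let $w_j\in Z_j$. By Lemma 3.4 i), a change of signs multiplies $\|\sum_j\pm w_j\|$ by at most $2$. Hence
$$\sigma(\mathbf w)^2\le\max_j\|w_j\|\cdot\max_\pm\Big\|\sum_j\pm w_j\Big\|\le2R(\mathbf w)\max_j\|w_j\|,$$
and consequently
$$K\sigma(\mathbf w)\le\frac\epsilon2R(\mathbf w)+\frac{K^2}\epsilon\max_j\|w_j\|. \tag{3.7}$$

Put $a_l=\mathbb ER(\mathbf f_l)$ and $\Gamma=\mathbb E\max_j\|f_m^j\|$. The sequence $(a_l)$ is nondecreasing and $a_0=0$. Fix $l$, and let $\mathbf f_l'$ be a conditionally independent copy of $\mathbf f_l$ given the past at time $l-1$. With new independent signs $\xi_j'$, put
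$$\mathbf w=\frac{\mathbf f_l+\mathbf f_l'}2,\qquad \mathbf v=\frac{\mathbf f_l-\mathbf f_l'}2,\qquad v=\sum_j\xi_j'v_j.$$
Jensen's inequality gives
$$a_{l-1}\le\mathbb ER(\mathbf w)\le a_m,\qquad \mathbb E\max_j\|w_j\|\le\Gamma,\qquad \mathbb E\|v\|\ge\tfrac12\mathbb ER(\mathbf f_l-\mathbf f_{l-1}).$$

Further, $W+v=\sum_j\xi_j(w_j+\xi_j\xi_j'v_j)$. For fixed signs, the $j$th bracket is the $j$th coordinate of either $\mathbf f_l$ or $\mathbf f_l'$. These $2k$ coordinates are conditionally independent, so $W+v$ has the law of $\sum_j\xi_jf_l^j$. Thus the quantity $\mu$ in (3.1) has expectation $a_l$.

Both entries of the maximum in (3.1) are nonnegative by (3.2), so the maximum is at most their sum. Taking expectations and using (3.7), we obtain
$$\tfrac12\mathbb ER(\mathbf f_l-\mathbf f_{l-1})\le\epsilon a_m+\frac\epsilon{2\eta}(a_l-a_{l-1})+\frac{K^2}\epsilon\Gamma.$$
Averaging over $l$ and using $m\eta\ge1$ gives (3.6). $\square$

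**Theorem 3.1.** *For every infinite-dimensional Banach space $X$,*
$$\lambda_X(\epsilon)\le2\,(3\epsilon)^{q(X)},\qquad0<\epsilon<1/3.$$
*In particular, $\lambda_X$ vanishes on $(0,1/3)$ if $X$ is not superreflexive.*

*Proof.* Write $q=q(X)$, and suppose that $2(3\epsilon)^q<\eta<\lambda_X(\epsilon)$.

By Lemma 3.2, $\ell^1$ is not finitely representable in $X$, and hence neither is $\ell^\infty$. Lemma 1.2 shows that $X$ has type $p>1$ and that $r_X<\infty$. Using Lemma 3.2 again,
$$\eta<\delta_{\ell^{r_X}}(\epsilon)=1-\big(1-(\epsilon/2)^{r_X}\big)^{1/r_X}\le(\epsilon/2)^{r_X}.$$
Therefore $r_X<q$. Fix $r$ with $r_X<r<q$, so that $X$ has cotype $r$.

Put $m=\lceil1/\eta\rceil$, so that $2\le m\le2/\eta$. Define $\beta$ by $3\epsilon=m^{-\beta}$. Our assumption gives $\beta>1/q$. Set $\gamma=(\beta-1/q)/2$. If $q<\infty$, choose a finite $s>q$ with
$$\frac1q-\frac1s<\gamma\Big(\frac1r-\frac1q\Big). \tag{3.8}$$
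If $q=\infty$, take $s=\infty$; then (3.8) holds as well.

Let $n=m^\nu$ and $k=\lceil n^\gamma\rceil$. The positive constants $c,C$ below do not depend on $\nu$. Take the martingales $f^1,\dots,f^k$ of Lemma 3.4 and realize them independently on a product space. The cotype inequality and (1.2) hold in $Z$ with the same constants as in $X$.

For $0\le i\le\nu$, divide $[0,n]$ into $m^i$ equal intervals, and call this partition $\mathcal P_i$. Let $\mathbf f_I$ be the increment of $\mathbf f$ over an interval $I$, and put
$$V_i=m^{-i}\sum_{I\in\mathcal P_i}\mathbb ER(\mathbf f_I).$$
Clearly $V_0\le2k$. For finite $s$, inequality (1.2) gives
$$m^{-i}\sum_{I\in\mathcal P_i}\mathbb E\max_j\|f_I^j\|\le\Big(m^{-i}\sum_j\sum_{I\in\mathcal P_i}\mathbb E\|f_I^j\|^s\Big)^{1/s}\le Ck^{1/s}m^{-i/s}.$$
For $s=\infty$ the resulting bound also holds, because all increments have norm at most $2$.

For $i<\nu$, apply Lemma 3.5 on each $I\in\mathcal P_i$. We sample the martingales at the endpoints of the $m$ subintervals of $I$ and subtract their values at its left endpoint. Averaging over $I$, we find
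$$V_{i+1}\le m^{-\beta}V_i+Ck^{1/s}m^{-i/s}.$$
Since $\beta>1/s$, summing a geometric series yields
$$V_\nu\le2kn^{-\beta}+Ck^{1/s}n^{-1/s}. \tag{3.9}$$

On the other hand, cotype $r$ and Hölder's inequality give $R(\mathbf z)\ge ck^{1/r-1}\sum_j\|z_j\|$ for $\mathbf z\in Z^k$. By Lemma 3.4 ii),
$$V_\nu\ge ck^{1/r}n^{-1/q}. \tag{3.10}$$
Combining (3.9) and (3.10) and using $1/s\le1/q$, we arrive at
$$1\le C\big(kn^{-2\gamma}+k^{1/q-1/r}\,n^{1/q-1/s}\big).$$
By the choice of $k$ and by (3.8), the right-hand side tends to $0$ as $\nu\to\infty$. This contradiction proves the theorem. $\square$

**Corollary 3.1.** *Let $N\ge2$. In every infinite-dimensional Banach space,*
$$\mathcal E_N(X,h)\ge\tfrac1{17}\,h^{1/q(X)},\qquad 0<h\le1/2.$$
*For every $s>q(X)$, some equivalent norm has $\mathcal E_N=O(h^{1/s})$, where Definition 1 is read in that norm. Consequently, $X$ is superreflexive if and only if $\mathcal E_N\to0$ as $h\to0$ for some equivalent norm.*

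*Proof.* Theorem 3.1 gives $\omega_X(h)\ge\frac13(h/2)^{1/q(X)}$. The lower bound follows from Theorem 2.1, since $q(X)\ge2$ and $12\sqrt2<17$.

In a norm with $\delta_X(\epsilon)\ge c\epsilon^s$ we have $\omega_X(h)\le(h/c)^{1/s}$, and Theorem 2.1 gives the upper bound. The last assertion follows from Lemma 1.1, because $q(X)$ is unchanged by renorming. $\square$

**Example 3.** Let $X$ be $L^p$, $\ell^p$ or $W^m_p$, $1<p<\infty$, with the usual norm. Then $X$ embeds isometrically in an $L^p$-space and contains $\ell^p$ isometrically. Lemma 3.2 gives $\lambda_X=\delta_X$ on $(0,2)$. Thus $\mathcal E_N(X,h)$ has exact order $h^{1/\max\{p,2\}}$ for $N\ge2$. By Lemma 2.1, method (2.1) with $\alpha=h$ attains this order for each fixed $N$. Resolvents and derivatives cannot improve it.

**Example 4.** The bound $\mathcal E_2(X,h)=O(h^{1/s})$ implies $q(X)\le s$, but it does not imply (1.2) with the same $s$. Let $X$ be the $\ell^2$-sum of the $n_j$-dimensional spaces $\ell^{p_j}_{n_j}$, where $p_j\downarrow2$ and $n_j^{1/2-1/p_j}\to\infty$.

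By [20], the tail of this sum beginning at $j$ satisfies (2.6) with $\kappa=2^{1-2/p_j}$. Letting $j\to\infty$ in (2.7), we get $\lambda_X(\epsilon)\ge\epsilon^2/8$, and so $\mathcal E_N(X,h)=O(\sqrt h)$. However, $X$ does not have cotype $2$. Hence no equivalent norm has modulus of convexity at least $c\epsilon^2$.

## 4. CONCLUSION

For deterministic methods with an a priori bound on the number of queries, the attainable residual of a noisy system (1.1) with $N\ge2$ is determined by the modulus $\lambda_X$. Regularization of the sum has optimal order in the Lebesgue and Sobolev spaces with $1<p<\infty$. The covering method of Section 2 has optimal order in every infinite-dimensional space, including spaces where passing to the sum fails. No method and no equivalent norm gives a Hölder exponent larger than $1/q(X)$, whereas a single equation always admits the exponent $1$.
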